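# Mean-field game-team analysis with private sensors: a topological obstruction and a $\log^3N$ threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several teams of $N$ agents interact through a block coalition matrix with arbitrary weights between teams. The dynamics are linear and the control sets are compact. The costs are bounded Lipschitz functions of an agent's control and of the team averages, and need not be convex. Each agent sees the averages through its own white noise, with signal-to-noise ratio $\kappa_N$. For $1\ll\kappa_N\ll\log^3N$, we show that the cost a team can guarantee and the least equilibrium error converge to those of a deterministic differential game restricted to Lipschitz feedbacks. This limit can differ from the classical one for topological reasons: every finite simplicial extension problem is encoded by a two-team zero-sum game. In this regime, existence of an asymptotic equilibrium in distributed strategies is therefore undecidable. For $\kappa_N\gg\log^3N$, the classical values are recovered and an asymptotic equilibrium always exists.

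## 1 Introduction

Mean-field theory is useful for large-scale (LS) systems because it yields distributed strategies that lose nothing as the population grows. This is well understood for the mean-field game [16, 21] and the mean-field team [17]. Huang, Qiu, Wang and Wu [15] describe both through a *coalition matrix* and propose the mixed game-team, in which agents cooperate within teams and the teams compete. Their solution concept, the *asymptotic mixed-equilibrium-optima* (AMEO), asks for distributed strategies that no team can improve upon in the limit. They treat two linear-quadratic (LQ) teams, base their verification on convexity of each team's cost, and leave general block coalition matrices open.

Convexity is a real restriction, since a rival's cost enters with a negative weight. Without it, a team may have to react to its rivals. Most work on competing teams allows this by letting strategies depend on the exact mean field [6, 13, 25, 26]. Fixed decentralized information structures are studied in [24], and for a single team in [3].

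From a practical viewpoint, agents can only measure the mean field, each with its own error. From a mathematical viewpoint, the question is whether accurate private measurements can replace exact common knowledge. We answer it for linear dynamics, compact control sets and bounded Lipschitz costs, under (H1)–(H3) below. Our contributions are as follows.

1. **The limit below the threshold** (Theorem 5.1). If $\kappa_N\to\infty$ and $\kappa_N\le c_0\log^3N$, the guaranteed costs and the least equilibrium error converge to those of a differential game in Lipschitz feedbacks. This holds for any number of teams and any weights. Agents may use different, path-dependent and merely measurable strategies.
2. **The limit above the threshold** (Theorem 5.2). If $\kappa_N/\log^3N\to\infty$, each team can guarantee its classical Isaacs value and an AMEO always exists. No convexity, communication link or shared randomness is needed.
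3. **The obstruction is topological** (Theorem 5.3). For every finite simplicial extension problem there is a zero-sum game-team that, in the regime of item 1, has an AMEO exactly when the map extends. Already with scalar states the two limits can differ by the whole range of the terminal cost, so the order $\log^3N$ is sharp.
4. **Undecidability** (Corollary 5.1). For $1\ll\kappa_N\ll\log^3N$ and suitable fixed state dimensions, no algorithm decides whether an AMEO exists, or approximates the limiting guaranteed cost.

Several ingredients are borrowed. Barabanova and Subbotin [1] showed that continuous feedbacks can be weaker than discontinuous ones; see also [20]. There, continuity is imposed on the player, whereas here it results from aggregating arbitrary strategies. Distributed computing has close analogues: impossibility of consensus [9], its repair by a common coin [22], and the topological characterization and undecidability of asynchronous tasks [14, 11]. Our reduction rests on the theorem of Čadek et al. [5], which was applied to robust solvability of equations in [10]. We also use the relative entropy method [18], majority amplification [8], randomly shifted rounding [23] and trigger strategies [19, 4]. To our knowledge, the two limits, the threshold between them and the resulting undecidability are new.

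Section 2 formulates the problem. Section 3 shows what distributed strategies aggregate to. Section 4 designs distributed strategies, and Section 5 proves the main results. Section 6 concludes. Two constructions are given in the appendices.

## 2 Problem formulation

### 2.1 Preliminary

Let $\mathcal C=C([0,T];\mathbb R^d)$ and $\|m\|_t=\sup_{s\le t}|m(s)|$. For a compact subset $U$ of a Euclidean space, $\mathcal P(U)$ is the set of probability measures on $U$. We write $\bar\mu$ for the barycentre of $\mu$, $\mathcal W$ for the 1-Wasserstein distance, and $\|\mu-\mu'\|_{TV}=\sup_B|\mu(B)-\mu'(B)|$.

A *relaxed control* is a measurable map $\rho:[0,T]\to\mathcal P(U)$. Under weak convergence of $dt\,\rho_t(du)$, relaxed controls form a compact set in which ordinary controls are dense [27]. We also use the distance $\mathsf d(\rho,\rho')=\int_0^T\mathcal W(\rho_t,\rho'_t)\,dt$.

Constants $C$ depend on the data of the model, but not on $N$, $\kappa$ or the strategies.

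### 2.2 Large-scale system with private sensors

There are $K\ge2$ teams $\mathcal I_1,\dots,\mathcal I_K$ of $N$ agents each. Agent $i\in\mathcal I_k$ has state $x_i\in\mathbb R^{n_k}$ and control $u_i\in U_k$, with

$$dx_i=\big(A_k(t)x_i+B_ku_i+F_k(t)m^N\big)dt+\sigma_k\,dW_i,\qquad x_i(0)=\xi_i. \tag{1}$$

Here $m^N=\big(\frac1N\sum_{i\in\mathcal I_k}x_i\big)_{k\le K}\in\mathbb R^d$ collects the team averages. The individual cost is

$$\mathcal J_i=\mathbb E\Big[\int_0^T\ell_k(t,m^N(t),u_i(t))\,dt+g_k(m^N(T))\Big].$$

The agent observes $\xi_i$ and the two signals

$$dy_i=\sqrt\kappa\,m^Ndt+d\widetilde W_i,\qquad dw_i=D_km^Ndt+dW_i, \tag{2}$$

which start at zero. Here $\kappa=\kappa_N\ge0$, and $B_k,\sigma_k,D_k$ are fixed matrices. We assume throughout:

**(H1)** $A_k,F_k$ are continuous, $U_k$ is compact, and $B_kU_k$ has at least two points.

**(H2)** $\ell_k$ and $g_k$ are bounded and Lipschitz.

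**(H3)** The $\xi_i$ and the standard Brownian motions $W_i,\widetilde W_i$ are all independent. Within a team, the $\xi_i$ have a common square-integrable law that does not depend on $N$.

A *distributed* strategy $\gamma_i$ is a progressively measurable $U_k$-valued functional of $(\xi_i,y_i,w_i)$. A *centralized* strategy may depend on these data for all agents, whose joint filtration is $(\mathcal F_t)$.

Every profile of strategies defines a law $\mathbb P$ in the weak sense. Start from independent Brownian motions $y_i,w_i$, and solve the linear system (1) with $dW_i=dw_i-D_km^Ndt$. Then add the drifts in (2) by Girsanov's theorem. These drifts grow linearly in the paths, so Beneš' criterion applies conditionally on the $\xi_i$.

**Remark 2.1.** The case $\kappa=0$, $D_k=0$ is the own-noise information of [15]. If $\sigma_kD_k=F_k$, the agent also knows its own state. Extra coordinates of $W_i$ provide private randomization.

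After squares are completed with the Riccati matrix $P_k$ of one agent, the LQ team costs of [15] depend only on the averages and on the new controls $u_i+R_k^{-1}B_k^TP_kx_i$. That is the structure used here. We require compact control sets, because a nonconvex quadratic cost is unbounded below. The unconstrained LQ model is therefore not a special case.

### 2.3 Mixed game-team via coalition

Let $c_{kl}$ be real numbers with $c_{kk}=1$. Team $k$ minimizes

$$\mathbf J^N_k=\sum_{l=1}^Kc_{kl}\,\frac1N\sum_{i\in\mathcal I_l}\mathcal J_i .$$

This is a coalition matrix of the general form $\mathbf C_5$ in [15], with constant blocks. The case $K=2$ is $\mathbf C_4$, and $c_{12}=c_{21}=-1$ gives the zero-sum form $\mathbf C_3$. We study the *guaranteed cost* and the *least equilibrium error*,

$$V_k^N=\inf_{\gamma^k}\sup_{\tilde\gamma^{-k}}\mathbf J_k^N(\gamma^k,\tilde\gamma^{-k}),\qquad 
\mathcal E^N=\inf_\gamma\max_k\sup_{\tilde\gamma^k}\big[\mathbf J_k^N(\gamma)-\mathbf J_k^N(\tilde\gamma^k,\gamma^{-k})\big].$$

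The infima run over distributed strategies and the suprema over centralized ones. We say that **an AMEO exists** if $\mathcal E^N\to0$; no rate is required. The proofs show that all results remain true when the suprema are restricted to distributed strategies.

### 2.4 The limiting differential game

Let $\rho^{N,k}_t$ be the empirical measure of the controls of team $k$. Averaging (1) gives

$$dm^N=\Big(\mathbf A(t)m^N+\sum_k\mathbf B_k\bar\rho^{N,k}_t\Big)dt+dM^N. \tag{3}$$

Here $\mathbf B_k$ equals $B_k$ in the $k$-th block and vanishes elsewhere, and $M^N$ is a Brownian motion with covariance $O(1/N)$. Put $m_0=\mathbb Em^N(0)$. For a profile $\rho$ of relaxed controls, let $m^\rho$ solve $\dot m=\mathbf Am+\sum_k\mathbf B_k\bar\rho^k$ with $m(0)=m_0$, and set

$$\mathbf J_k(\rho)=\sum_lc_{kl}\Big[\int_0^T\!\!\int\ell_l(t,m^\rho(t),u)\,\rho^l_t(du)\,dt+g_l(m^\rho(T))\Big].$$

The paths $m^\rho$ are uniformly Lipschitz. Variation of constants and Doob's inequality give, for all strategies,

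$$\begin{gathered}\mathbb E\|m^N-m^{\rho^N}\|_T+|\mathbf J_k^N-\mathbb E\mathbf J_k(\rho^N)|\le CN^{-1/2},\\ \|m^\rho-m^{\rho'}\|_T+|\mathbf J_k(\rho)-\mathbf J_k(\rho')|\le C\sum_l\mathsf d(\rho^l,\rho'^l).\end{gathered} \tag{4}$$

Let $V_k$ be the classical value, in nonanticipative strategies, of the zero-sum game in which team $k$ minimizes $\mathbf J_k$ and the other teams jointly maximize it. The Hamiltonian is separated, so Isaacs' condition holds and the value exists [7].

A *Lipschitz feedback* of team $k$ is a Borel map $\Phi^k:[0,T]\times\mathcal C\to\mathcal P(U_k)$ such that, for some finite $L_\Phi$,

$$\|\Phi_t^k(m)-\Phi_t^k(m')\|_{TV}\le L_\Phi\|m-m'\|_t .$$

Such a feedback may use the whole past, and $L_\Phi$ may be arbitrarily large. Relaxed controls are a special case. By Picard iteration, a profile of Lipschitz feedbacks has a unique closed-loop path, and hence costs $\mathbf J_k(\Phi)$. With suprema over relaxed controls, define

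$$V_k^{\rm Lip}=\inf_{\Phi^k}\sup_{\rho^{-k}}\mathbf J_k(\Phi^k,\rho^{-k}),\qquad 
\mathcal E^{\rm Lip}=\inf_\Phi\max_k\sup_{\rho^k}\big[\mathbf J_k(\Phi)-\mathbf J_k(\rho^k,\Phi^{-k})\big].$$

For fixed feedbacks, Gronwall's inequality shows that the closed-loop path and the costs are weakly continuous in the remaining relaxed controls. These suprema may therefore be taken over ordinary controls.

## 3 Aggregation analysis

Fix distributed strategies $\gamma^k$ for team $k$. For a deterministic path $m$, let $\mathbb Q_i^m$ be the law of $(\xi_i,y_i,w_i)$ when $m^N$ is replaced by $m$ in (2). Define

$$\Phi_t^{\gamma,k}(m)=\frac1N\sum_{i\in\mathcal I_k}\mathrm{Law}_{\mathbb Q_i^m}\big(\gamma_i(t)\big).$$

The Cameron–Martin formula and Pinsker's inequality show that this is a Lipschitz feedback, with constant $C\sqrt{1+\kappa}$. It depends only on $\gamma^k$.

**Proposition 3.1.** For every $N$, every $\kappa\ge0$ and every distributed profile $\gamma$,

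$$|\mathbf J_k^N(\gamma)-\mathbf J_k(\Phi^\gamma)|\le CN^{-1/2}\exp\big(C\kappa^{1/3}\big).$$

*Proof.* Let $m$ be the closed-loop path of $\Phi^\gamma$. Put $\mathbb Q=\bigotimes_i\mathbb Q_i^m$ and $\phi(t)^2=\mathbb E|m^N(t)-m(t)|^2$, which is bounded by (3). By Girsanov's theorem, the relative entropy of $\mathbb P$ with respect to $\mathbb Q$ on $\mathcal F_t$ satisfies

$$\mathcal H(t)\le CN(1+\kappa)\int_0^t\phi(s)^2ds .$$

Fix $t$, $k$ and a Borel function $\psi$ on $U_k$ with $|\psi|\le1$. Let

$$S=\frac1N\sum_{i\in\mathcal I_k}\psi(u_i(t))-\int\psi\,d\Phi_t^{\gamma,k}(m).$$

Under $\mathbb Q$ the summands are independent and $S$ is centred. Hoeffding's lemma gives $\mathbb E_{\mathbb Q}e^{\theta S}\le e^{\theta^2/(2N)}$, and hence $\mathbb E_{\mathbb Q}e^{NS^2/4}\le\sqrt2$. The entropy inequality then yields

$$\mathbb ES^2\le\frac4N\big(\mathcal H(t)+\log\sqrt2\big)\le \frac CN+C(1+\kappa)\int_0^t\phi(s)^2ds. \tag{5}$$

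Apply (5) to the coordinates of $u$. Variation of constants in (3) and Minkowski's inequality give

$$\phi(t)\le CN^{-1/2}+C\sqrt{1+\kappa}\int_0^t\Big(\int_0^s\phi(r)^2dr\Big)^{1/2}ds .$$

For $\lambda>0$, the finite number $\Theta=\sup_te^{-\lambda t}\phi(t)$ therefore satisfies

$$\Theta\le CN^{-1/2}+C\sqrt{1+\kappa}\,\lambda^{-3/2}\,\Theta .$$

Take $\lambda$ to be a large constant multiple of $(1+\kappa)^{1/3}$, so that the last coefficient is at most $1/2$. Then $\phi(t)\le CN^{-1/2}e^{\lambda T}$.

Finally, use the Lipschitz continuity of the costs in $m$, and apply (5) to a multiple of $\ell_k(t,m(t),\cdot)$. The factor $\sqrt{1+\kappa}$ is absorbed by the exponential. $\square$

**Remark 3.1.** The exponent has a simple meaning. In time $\delta$ a team can move its average by $O(\delta)$, while a sensor resolves $(\kappa\delta)^{-1/2}$. One round of signalling thus takes time of order $\kappa^{-1/3}$. About $\log N$ rounds are needed to amplify a fluctuation of size $N^{-1/2}$.

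## 4 Distributed design

In this section $\kappa_N\to\infty$. All limits are uniform over agents and over every strategy that is left unspecified.

### 4.1 Realizing a Lipschitz feedback

Set $y_i(s)=\sqrt\kappa\,m_0s$ for $s<0$, and define

$$\hat m^i(t)=\kappa^{-1/4}\big(y_i(t)-y_i(t-\kappa^{-1/4})\big).$$

This is a moving average of $m^N$ plus an error of size at most $2\kappa^{-1/4}\|\widetilde W_i\|_T$. By (4),

$$\mathbb E\|\hat m^i-m^N\|_T\le Ce_N,\qquad e_N:=\kappa_N^{-1/4}+N^{-1/2}. \tag{6}$$

Split each $U_k$ into at most $L_N$ Borel cells of diameter at most $\eta_N$, where $\eta_N\to0$ so slowly that $L_N\sqrt{e_N}\to0$. Order the cells, choose a point in each, and number the agents of each team from $1$ to $N$. We say that agent $i$ *plays* $\mu\in\mathcal P(U_k)$ if it uses the point of the first cell at which the cumulative $\mu$-mass reaches $i/N$.

If all agents play $\mu$, each cell's frequency is within $1/N$ of its mass. Replacing $\mu$ by a measure within $\theta$ in total variation changes agent $i$'s choice only if $i/N$ is within $\theta$ of a cumulative mass. Hence, if all but a fraction $\theta'$ of the team play measures within $\theta$ of $\mu$ at time $t$, then

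$$\mathcal W(\rho_t^{N,k},\mu)\le\eta_N+C(\theta'+L_N\theta+L_N/N). \tag{7}$$

**Proposition 4.1.** Let $\mathcal S$ be a set of teams with Lipschitz feedbacks $\Phi^k$, $k\in\mathcal S$. Let each agent $i$ of a team $k\in\mathcal S$ play $\Phi_t^k(\hat m^i)$. Then, for every $l$,

$$\mathbf J_l^N-\mathbb E\,\mathbf J_l\big(\Phi^{\mathcal S},\rho^{N,\mathcal S^c}\big)\to0 .$$

*Proof.* By (6), the expected fraction of agents with $\|\hat m^i-m^N\|_T>\sqrt{e_N}$ is at most $C\sqrt{e_N}$. Taking $\theta=L_\Phi\sqrt{e_N}$ in (7) gives $\mathbb E\,\mathsf d(\rho^{N,k},\Phi^k(m^N))\to0$ for $k\in\mathcal S$.

Let $m$ be the closed-loop path of $(\Phi^{\mathcal S},\rho^{N,\mathcal S^c})$, computed for each outcome. Then

$$\|m^N-m\|_t\le\|m^N-m^{\rho^N}\|_T+C\sum_{k\in\mathcal S}\mathsf d\big(\rho^{N,k},\Phi^k(m^N)\big)+CL_\Phi\int_0^t\|m^N-m\|_s\,ds .$$

Gronwall's inequality gives $\mathbb E\|m^N-m\|_T\to0$. Hence $\mathbb E\,\mathsf d(\rho^{N,k},\Phi^k(m))\to0$ for $k\in\mathcal S$, and (4) finishes the proof. $\square$

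### 4.2 Agreement

For the rest of Section 4, assume $\kappa_N/\log^3N\to\infty$. A discontinuous feedback requires agents to share the *same* estimate of the state. They obtain one by means of a common coin.

**Lemma 4.1.** For each team $l$ and each starting time $t<T$, there is a distributed protocol for team $l$ of duration $o(1)$ with the following property. It produces a sign $S$, and every agent $i$ of every team computes a guess $S_i$ from $y_i$. Whatever the other teams do, $S$ is independent of $\mathcal F_t$, and

$$\mathbb P(S=1)\to\tfrac12,\qquad\mathbb P(S_i\ne S)\to0 .$$

The duration and these limits are uniform in $t$.

The proof is in Appendix A.

Fix $t<T$, $\varepsilon>0$ and a map $\Psi:\mathcal C\to\mathbb R^p$ that is Lipschitz for $\|\cdot\|_t$. Starting at time $t$, let team $l$ toss $\beta$ coins in succession. Read them as the binary digits of a number $\vartheta\in[0,1)$, and let $\vartheta_i$ be agent $i$'s version of it. Working coordinatewise, define the *common message* and *agent $i$'s message* by

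$$z=\varepsilon\big\lfloor\Psi(m^N)/\varepsilon+\vartheta\big\rfloor,\qquad z^i=\varepsilon\big\lfloor\Psi(\hat m^i)/\varepsilon+\vartheta_i\big\rfloor .$$

**Lemma 4.2.** If $\beta=\beta_N\to\infty$ slowly enough, the tosses take time $o(1)$ and the following hold.

(a) Even if team $l$ ignores the protocol, $\mathbb P\big(|z^i-\Psi(m^N)|_\infty>2\varepsilon\big)\to0$.

(b) If team $l$ follows it, then $|z-\Psi(m^N)|_\infty\le\varepsilon$ and $\mathbb P(z^i\ne z)\to0$.

*Proof.* For any shift in $[0,1)$, rounding moves each coordinate by at most $\varepsilon$. Together with (6), this proves (a) and the first part of (b).

Now fix $\beta$. For each coordinate, at most one of the $2^\beta$ values of $\vartheta$ puts $\Psi(m^N)/\varepsilon+\vartheta$ at distance less than $2^{-\beta-1}$ from an integer. The variable $\Psi(m^N)$ is $\mathcal F_t$-measurable, while $\vartheta$ is independent of $\mathcal F_t$ and asymptotically uniform. Lemma 4.1 and (6) thus give $\limsup_N\mathbb P(z^i\ne z)\le p\,2^{-\beta}$. A diagonal choice of $\beta_N$ completes the proof. $\square$

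### 4.3 Auxiliary games

Let $h=T/n$ and $t_j=jh$. For a function $\varphi$, let $G_{k,j}[\varphi](x;\rho)$ be the running part of $\mathbf J_k$ on $[t_j,t_{j+1}]$, started from $x$, plus $\varphi$ at the endpoint. Starting from $\overline V_{k,n}=\underline V_{k,n}=\sum_lc_{kl}g_l$, define

$$\begin{aligned}\overline V_{k,j}(x)&=\min_{a\in U_k}\ \max_{\rho^{-k}}\ G_{k,j}[\overline V_{k,j+1}](x;a,\rho^{-k}),\\ \underline V_{k,j}(x)&=\max_{b\in\prod_{l\ne k}U_l}\ \min_{\rho^k}\ G_{k,j}[\underline V_{k,j+1}](x;\rho^k,b).\end{aligned}$$

Let $a_{k,j}(x)$ and $b_{k,j}(x)$ attain the outer extrema. The map $G_{k,j}[\varphi](\cdot;\rho)$ has Lipschitz constant at most $e^{Ch}\mathrm{Lip}(\varphi)+Ch$. So $\overline V_{k,j}$ and $\underline V_{k,j}$ are bounded and Lipschitz uniformly in $h$.

Both schemes are monotone, stable and consistent with the Isaacs equation

$$\partial_tV+\mathbf Ax\cdot\nabla V+\min_{a\in U_k}\big[\mathbf B_ka\cdot\nabla V+\ell_k(t,x,a)\big]+\sum_{l\ne k}\max_{b\in U_l}\big[\mathbf B_lb\cdot\nabla V+c_{kl}\ell_l(t,x,b)\big]=0 .$$

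We use two classical facts. Such schemes converge locally uniformly to the unique viscosity solution [2], and that solution is the value function of the zero-sum game [7]. (One may truncate $\mathbf Ax$ outside a large ball to meet the boundedness assumptions of these results.) Thus, on a ball containing all paths $m^\rho$, both schemes are within some $\omega(h)\to0$ of the value function, whose value at $(0,m_0)$ is $V_k$.

Write $\mathbf J_k^{[j]}(\rho)$ for the part of $\mathbf J_k(\rho)$ incurred from $t_j$ on, including the terminal cost. Suppose $|z_j-m^\rho(t_j)|_\infty\le2\varepsilon$ for $j_0\le j<n$. By the Lipschitz bounds, using $z_j$ in place of $m^\rho(t_j)$ loses at most $C\varepsilon$ per step. Summing over the steps $j\ge j_0$ gives

$$\rho^k=a_{k,j}(z_j)\text{ on each step}\ \Longrightarrow\ \mathbf J_k^{[j_0]}(\rho)\le\overline V_{k,j_0}(m^\rho(t_{j_0}))+Cn\varepsilon, \tag{8}$$

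$$\rho^{-k}=b_{k,j}(z_j)\text{ on each step}\ \Longrightarrow\ \mathbf J_k^{[j_0]}(\rho)\ge\underline V_{k,j_0}(m^\rho(t_{j_0}))-Cn\varepsilon. \tag{9}$$

Next we choose a target. Let $m^*$ be the path obtained when every team $k$ uses $u^{*k}=a_{k,j}(m^*(t_j))$ on $[t_j,t_{j+1})$. Let $\rho^{*k}$ minimize $\int_0^T\!\int\ell_k(t,m^*(t),u)\,\rho_t(du)\,dt$ over the compact set of relaxed controls with $B_k\bar\rho_t=B_ku^{*k}(t)$ a.e. By concatenation, $\rho^{*k}$ is also minimal on every subinterval. We have $m^{\rho^*}=m^*$, and (8) with $\varepsilon=0$ gives

$$\mathbf J_k^{[j]}(\rho^*)\le\mathbf J_k^{[j]}(u^{*k},\rho^{*,-k})\le\overline V_{k,j}(m^*(t_j)). \tag{10}$$

To detect deviations, let $Z^k(m)(t)$ be the $k$-th block of $m(t)-m_0-\int_0^t\mathbf Am\,ds$. Then $Z^k(m^\rho)(t)=\int_0^tB_k\bar\rho_s^k\,ds$ depends on team $k$ alone. Put

$$\Delta_j^k(m)=\|Z^k(m)-Z^k(m^*)\|_{t_j},\qquad\Psi_j^k(m)=\big(m(t_j),\Delta_j^k(m)\big).$$

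**Lemma 4.3.** For fixed $h$ there is a function $\omega_h(\varepsilon)$, tending to $0$ with $\varepsilon$, with the following property. Suppose $\rho^{-k}=\rho^{*,-k}$ on $[0,t_j]$ and $\Delta^k_j(m^\rho)\le5\varepsilon$. Then $|m^\rho(t_j)-m^*(t_j)|\le\omega_h(\varepsilon)$. Moreover, the running part of $\mathbf J_k(\rho)$ on $[0,t_j]$ is at least that of $\mathbf J_k(\rho^*)$ minus $\omega_h(\varepsilon)$.

*Proof.* Any weak limit point of such controls as $\varepsilon\to0$ satisfies $B_k\bar\rho^k=B_ku^{*k}$ a.e. on $[0,t_j]$. It therefore produces the path $m^*$ there, and costs team $k$ at least as much as $\rho^{*k}$ does. Compactness and continuity give the claim. $\square$

### 4.4 Distributed strategy

For given $h$ and $\varepsilon$, an agent of team $l$ proceeds as follows.

**Step 1.** At each $t_j$ with $j<n$, every team tosses its coins. For each $k$, the agent computes its message for $\Psi_j^k$ using the coins of team $k+1$ (mod $K$). It *accuses* team $k$ if the last coordinate exceeds $3\varepsilon$.

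**Step 2.** Until its first accusation, the agent plays $\rho_t^{*l}$ between the tosses.

**Step 3.** Let $k$ be the team it accuses first, taking the smallest index in a tie. From then on, between the tosses, it uses its component of $b_{k,j}$, evaluated at the state part of its current message for $\Psi_j^k$. If $k=l$, it uses any fixed control.

## 5 Performance analysis

### 5.1 The two limits

**Theorem 5.1.** Under (H1)–(H3) there is $c_0>0$, depending only on the data, with the following property. If $\kappa_N\le c_0\log^3N$ for all large $N$, then

$$\liminf_NV_k^N\ge V_k^{\rm Lip},\qquad\liminf_N\mathcal E^N\ge\mathcal E^{\rm Lip}.$$

If in addition $\kappa_N\to\infty$, then $V_k^N\to V_k^{\rm Lip}$ and $\mathcal E^N\to\mathcal E^{\rm Lip}$. In that case an AMEO exists if and only if $\mathcal E^{\rm Lip}=0$.

*Proof.* Choose $c_0$ so that the bound in Proposition 3.1 is at most $CN^{-1/4}$. If all agents of a team use the same deterministic control, their strategies are distributed, and the associated feedback is that control. Such controls suffice in the suprema defining $V_k^{\rm Lip}$ and $\mathcal E^{\rm Lip}$.

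Apply Proposition 3.1 to an arbitrary distributed profile and to these deviations from it. Since $\Phi^{\gamma,k}$ depends only on $\gamma^k$, we obtain

$$V_k^N\ge V_k^{\rm Lip}-CN^{-1/4},\qquad\mathcal E^N\ge\mathcal E^{\rm Lip}-2CN^{-1/4}.$$

Now let $\kappa_N\to\infty$. Proposition 4.1 with $\mathcal S=\{k\}$ gives $\limsup V_k^N\le\sup_{\rho^{-k}}\mathbf J_k(\Phi^k,\rho^{-k})$ for every $\Phi^k$.

For a profile $\Phi$, apply the same proposition with $\mathcal S$ equal to all teams, and then to all teams but $k$. The cost of team $k$ tends to $\mathbf J_k(\Phi)$ if it conforms. It is at least $\inf_{\rho^k}\mathbf J_k(\rho^k,\Phi^{-k})-o(1)$ under any deviation. Taking infima over feedbacks finishes the proof. $\square$

**Theorem 5.2.** Under (H1)–(H3), if $\kappa_N/\log^3N\to\infty$, then $V_k^N\to V_k$ for every $k$, and $\mathcal E^N\to0$. Thus an AMEO exists for every $K$ and all weights $c_{kl}$.

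*Proof.* Fix $h$ and $\varepsilon$.

*(i) Guaranteed costs.* Let team $k$ toss coins at each $t_j$ and form the messages for $\Psi(m)=m(t_j)$. Let its agent $i$ use $a_{k,j}(z^i_j)$ for the rest of the step. Define $\tilde\rho^k=a_{k,j}(z_j)$ on $[t_j,t_{j+1})$ and $\tilde\rho^{-k}=\rho^{N,-k}$.

Lemma 4.2(b) gives $\mathbb E\,\mathsf d(\rho^{N,k},\tilde\rho^k)\to0$. By (4), $\mathbf J_k^N-\mathbb E\mathbf J_k(\tilde\rho)\to0$. Also, with probability tending to one, $|z_j-m^{\tilde\rho}(t_j)|_\infty\le2\varepsilon$ for all $j$. Hence (8) gives

$$\limsup V_k^N\le V_k+\omega(h)+Cn\varepsilon .$$

For the reverse bound, let one other team toss the coins, and let every agent outside team $k$ use its component of $b_{k,j}(z_j^i)$. The same argument with (9) gives $\liminf V_k^N\ge V_k-\omega(h)-Cn\varepsilon$.

*(ii) Behaviour under Steps 1–3.* Let team $k$ use any strategy while the others conform. Since team $k+1$ conforms, the common messages $z_j$ for $\Psi_j^k$ satisfy Lemma 4.2(b). Let $j_*$ be the first index at which the last coordinate of $z_j$ exceeds $3\varepsilon$, with $j_*=n$ if there is none.

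Put $\tilde\rho^k=\rho^{N,k}$. Let $\tilde\rho^{-k}$ equal $\rho^{*,-k}$ before $t_{j_*}$. On each later step, let it equal $b_{k,j}$ evaluated at the state part of $z_j$. We claim that

$$\mathbb E\,\mathsf d(\rho^{N,l},\tilde\rho^l)\to0\qquad(l\ne k). \tag{11}$$

We argue by induction over the steps, so suppose (11) holds on $[0,t_j]$. For each $j'\le j$ and $l\ne k$, we then have $\Delta_{j'}^l(m^N)\to0$ in probability on the event $\{j_*\ge j'\}$. By Lemma 4.2(a), a given conforming agent accuses a team $l\ne k$ by step $\min(j,j_*)$ with vanishing probability.

By Lemma 4.2(b), this agent's messages about team $k$ equal the common ones with probability tending to one. It then acts during step $j$, after the tosses, as $\tilde\rho$ prescribes. Estimate (7) with $\theta=0$ extends (11) to $[0,t_{j+1}]$.

If team $k$ also conforms, the same induction applies to all teams and shows that a given agent accuses anyone with vanishing probability. In that case $\mathbf J_k^N\to\mathbf J_k(\rho^*)$.

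*(iii) Gain from a deviation.* By (11) and (4), $\mathbf J_k^N-\mathbb E\mathbf J_k(\tilde\rho)\to0$. With probability tending to one, we also have $|z_j-\Psi_j^k(m^{\tilde\rho})|_\infty\le2\varepsilon$ for all $j$. On this event, $j_*\ge1$ and $\Delta^k_{j_*-1}(m^{\tilde\rho})\le5\varepsilon$.

Lemma 4.3 controls the cost and the state up to $t_{j_*-1}$. The next step changes each by at most $Ch$. For the remaining time, (9) and (10) give

$$\mathbf J_k^{[j_*]}(\tilde\rho)\ge\underline V_{k,j_*}\big(m^{\tilde\rho}(t_{j_*})\big)-Cn\varepsilon\ge\mathbf J_k^{[j_*]}(\rho^*)-2\omega(h)-C\big(h+\omega_h(\varepsilon)+n\varepsilon\big).$$

Adding the three parts and using the boundedness of the costs, we obtain

$$\limsup_N\mathcal E^N\le2\omega(h)+C\big(h+\omega_h(\varepsilon)+n\varepsilon\big).$$

Let $\varepsilon\to0$ and then $h\to0$, here and in (i). $\square$

**Remark 5.1.** If each $\mathbf J_k$ is convex in $\rho^k$, Glicksberg's fixed point theorem [12] gives an equilibrium in relaxed controls, so $\mathcal E^{\rm Lip}=0$. This explains why the following obstruction to equilibrium does not appear in convex models.

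### 5.2 The topological obstruction

Take two teams with $c_{12}=c_{21}=-1$, $T=3$, $U_k=[-1,1]^{n_k}$, $\xi_i=0$, $D_k=0$ and $dx_i=u_i\,dt+dW_i$. Write $m=(p,q)$.

Let $g(p,q)$ be Lipschitz with values in $[0,1]$, and let $\Lambda$ be a Lipschitz constant of $g$ in $q$ for $|\cdot|_\infty$. With $\chi(t)=\min\{1,(t-1)^+\}$, set $g_1=g$, $\ell_1=0$, $g_2=0$ and $\ell_2=\Lambda\chi(t)|u|_\infty$. Then (H1)–(H3) hold, and

$$\mathbf J_1=-\mathbf J_2=g(p(3),q(3))-\Lambda\int_0^3\chi(t)\int|u|_\infty\,\rho_t^2(du)\,dt. \tag{12}$$

In effect, team 2 first chooses $q$ and team 1 answers with $p$.

**Lemma 5.1.** Suppose that for each $q$ there is $p\in U_1$ with $g(p,q)=0$. Then $V_1=0$, and the following hold.

(a) If a continuous $\varphi:\mathbb R^{n_2}\to U_1$ satisfies $g(\varphi(q),q)=0$ for all $q$, then $V_1^{\rm Lip}=\mathcal E^{\rm Lip}=0$.

(b) If every continuous $\varphi:U_2\to\mathbb R^{n_1}$ satisfies $g(\varphi(q),q)=1$ for some $q$, then $V_1^{\rm Lip}=1$ and $\mathcal E^{\rm Lip}\ge1/2$.

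*Proof.* If team 2 rests, then $\mathbf J_1\ge0$. If team 1 rests until time 2 and then moves with constant mean velocity $p$, the penalty in (12) absorbs any later motion of $q$. Hence

$$\mathbf J_1\le g(p,q(2)). \tag{13}$$

These two bounds prove $V_1=0$.

(a) Approximate $\varphi$ uniformly on $[-2,2]^{n_2}$ by Lipschitz maps $\varphi':\mathbb R^{n_2}\to U_1$. Let team 1 rest until time 2 and then use the product measure on $\{\pm1\}^{n_1}$ with mean $\varphi'(q(2))$. This is a Lipschitz feedback, and by (13) it guarantees an arbitrarily small cost. Paired with rest for team 2, it has arbitrarily small equilibrium error.

(b) Fix $\Phi^1$. For $q\in U_2$, let team 2 move with velocity $q$ on $[0,1]$ and then rest. It pays no penalty. By Gronwall's inequality, the resulting $p(3)$ is continuous in $q$, so some $q$ gives $\mathbf J_1=1$. Since $\mathbf J_1\le1$ always, $V_1^{\rm Lip}=1$.

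Now take any profile $\Phi$ and put $c=\mathbf J_1(\Phi)$. Team 2 can gain $1-c$. Team 1 can rest until time 2, which determines $q(2)$, and then move to a zero of $g(\cdot,q(2))$. By (13), it gains at least $c$. One of these gains is at least $1/2$. $\square$

**Example 5.1.** Let $n_1=n_2=\Lambda=1$ and

$$g(p,q)=\min\{1,\ |p-1|+q^-,\ |p+1|+q^+\}.$$

Then $g=0$ at $p=1$, $q\ge0$ and at $p=-1$, $q\le0$. The set $\{g<1\}$ is a union of two disjoint open sets, one missing $q=-1$ and the other missing $q=1$. It therefore contains no continuous graph over $[-1,1]$, and Lemma 5.1(b) applies. Thus

$$\begin{aligned}&V_1^N\to1\ \text{ and }\ \liminf\mathcal E^N\ge\tfrac12&&\text{if }\kappa_N\le c_0\log^3N,\\ &V_1^N\to0\ \text{ and }\ \mathcal E^N\to0&&\text{if }\kappa_N/\log^3N\to\infty .\end{aligned}$$

The order $\log^3N$ is therefore sharp in both theorems. With sensors of any fixed accuracy, a large team asymptotically cannot guarantee better than the worst possible cost.

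The example reflects the fact that an interval does not retract onto its endpoints. Every finite obstruction to extending a map occurs in the same way.

**Theorem 5.3.** Let $X$ and $Y$ be finite simplicial complexes, let $X_0$ be a nonempty subcomplex of $X$, and let $f:X_0\to Y$ be simplicial. From these data one can compute a game (12) with rational piecewise linear $g$ and rational $\Lambda$. Its dimension $n_1$ is the number of vertices of $Y$, and $n_2=2\dim X+1$. It satisfies $V_1=0$, and:

- if $f$ has a continuous extension $X\to Y$, then $V_1^{\rm Lip}=\mathcal E^{\rm Lip}=0$;
- otherwise, $V_1^{\rm Lip}=1$ and $\mathcal E^{\rm Lip}\ge1/2$.

*Proof.* Appendix B constructs a function $g$ that satisfies the standing hypothesis of Lemma 5.1. It satisfies the condition in (a) if $f$ extends, and the condition in (b) if it does not. $\square$

**Corollary 5.1.** Fix a sequence $\kappa_N\to\infty$ with $\kappa_N=o(\log^3N)$. There are fixed dimensions $n_1,n_2$ for which no algorithm, given a rational piecewise linear $g$ and a rational $\Lambda$, decides whether the game (12) has an AMEO. Nor can any algorithm compute $\lim_NV_1^N$ within $1/3$.

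*Proof.* By [5, Theorem 1.1(a)], there is a fixed triangulated 2-sphere $Y$ for which the following problem is undecidable: given finite complexes $X_0\subset X$ with $\dim X=4$ and a simplicial map $f:X_0\to Y$, does $f$ extend continuously to $X$? By Theorems 5.1 and 5.3, either algorithm would decide it. $\square$

## 6 Conclusion

Under (H1)–(H3), the mean-field limit of a game-team depends on how fast the sensors improve with the population. Below the order $\log^3N$, aggregation turns distributed strategies into Lipschitz feedbacks, and topology can rule out an equilibrium. Above it, agents can agree on a common estimate, and an equilibrium always exists.

We have not identified the limit when $\kappa_N/\log^3N$ tends to a constant larger than $c_0$. The case where agents sense only the average of the whole population is also left open, since rivals can then interfere with a team's coin.

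## Appendix A: Proof of Lemma 4.1

Set $\delta=\max\{(\kappa_N\log^3N)^{-1/6},\ \log^{-2}N\}$ and $R=\lceil\log N\rceil$. Then $R\delta\to0$ and $\kappa_N\delta^3\to\infty$. The protocol has rounds $r=0,\dots,R$, each of length $\delta$.

**A channel that other teams cannot disturb.** By (H1), there are points $u^\pm\in U_l$, a number $c$ and a row vector $\mathbf e$ supported on the $l$-th block such that $\mathbf e\mathbf B_lu^\pm=c\pm1$. Note that $\mathbf e\mathbf B_k=0$ for $k\ne l$.

During a round $[t',t'+\delta]$, each member of team $l$ holds a vote $s_i=\pm1$ and uses the control $u^{s_i}$. Let $\bar s$ be the average vote. By (3),

$$d(\mathbf em^N)=(\mathbf e\mathbf Am^N+c+\bar s)\,dt+\mathbf e\,dM^N .$$

Let $\varphi$ equal $-4\delta^{-2}$ on the first half of the round and $4\delta^{-2}$ on the second. Put $\bar\varphi(s)=\int_s^{t'+\delta}\varphi$ and $\psi=\varphi\,\mathbf e-\bar\varphi\,\mathbf e\mathbf A$. Then $\int\varphi=0$, $\int\bar\varphi=1$ and $\int\bar\varphi^2=4/(3\delta)$. Integration by parts gives

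$$\int\psi\,m^Nds=c+\bar s+\zeta,\qquad\zeta:=\int\bar\varphi\,\mathbf e\,dM^N .$$

So in round $r$, every agent of every team can compute the reading

$$o_i^r=\kappa^{-1/2}\int\psi\,dy_i-c=v_r+\tau_r\eta_i^r,\qquad v_r:=\bar s_r+\zeta_r .$$

Here $\tau_r^2=\kappa^{-1}\int|\psi|^2$, so $0<\tau_r\le\tau:=C(\kappa\delta^3)^{-1/2}\to0$. The $\eta_i^r$ are standard Gaussian. The $\zeta_r$ are centred Gaussian with variance $c'/(N\delta)$, for a constant $c'\ge0$. All these noises are independent of one another and of $\mathcal F_t$. The controls of the other teams have cancelled exactly.

**The protocol.** In round 0 all members vote $+1$, and every agent subtracts 1 from its reading. We accordingly set $v_0=\zeta_0$. In round $r+1$, member $i$ votes $\mathrm{sgn}\,o_i^r$, where $\mathrm{sgn}\,0=1$. Finally, $S=\mathrm{sgn}\,v_R$ and $S_i=\mathrm{sgn}\,o_i^R$.

The sequence $(v_r)$ is a Markov chain that is independent of $\mathcal F_t$ and symmetric in law. Since $\tau\to0$, the lemma follows once we show

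$$\mathbb P(|v_R|\ge1/3)\to1. \tag{14}$$

**Starting the chain.** Put $\nu^2=1/N+c'/(N\delta)$, so that $\nu\ge N^{-1/2}$ and $R\nu^2\to0$. If $c'>0$, then $v_0/\nu$ converges in law to a standard Gaussian. If $c'=0$, then $v_0=0$ and $v_1$ is an average of $N$ independent fair signs, so $v_1/\nu$ has the same limit. In either case there is $r_0\in\{0,1\}$ with $\mathbb P(|v_{r_0}|\ge\nu\sqrt\tau)\to1$.

**Amplification.** Given $v_0,\dots,v_r$, the variable $v_{r+1}$ has variance at most $\nu^2$. For a standard Gaussian $\eta$, its conditional mean has absolute value

$$\mathbb P\big(|\eta|\le|v_r|/\tau_r\big)\ge\tfrac23\min\{|v_r|/\tau,1\}.$$

The inequality follows from concavity and $\mathbb P(|\eta|\le1)>2/3$.

Define $\alpha_0=\nu\sqrt\tau$ and $\alpha_{j+1}=\frac13\min\{\alpha_j/\tau,1\}$. If $|v_{r_0+j}|\ge\alpha_j$, the conditional mean of the next term has absolute value at least $2\alpha_{j+1}$. By Chebyshev's inequality, $|v_{r_0+j+1}|\ge\alpha_{j+1}$ except with conditional probability at most $\nu^2/\alpha_{j+1}^2$.

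For large $N$ we have $\tau\le1/9$, and induction gives

$$\alpha_j\ge\tfrac13\min\{3^{j-1}\nu/\sqrt\tau,\ 1\}\qquad(j\ge1).$$

The failure probabilities therefore sum to at most $C(\tau+R\nu^2)\to0$. Since $3^{R-2}N^{-1/2}\to\infty$, we have $\alpha_{R-r_0}=1/3$ for large $N$. This proves (14). None of the bounds depends on $t$. $\square$

## Appendix B: The terminal cost in Theorem 5.3

In this appendix, norms and distances are those of $\ell^1$. Realize $X\subset\mathbb R^{n_X}$ and $Y\subset\mathbb R^{n_1}$ by barycentric coordinates, where $n_X$ is the number of vertices of $X$. Then $Y\subset U_1$.

Let $\tilde f$ be the linear map that agrees with $f$ on the vertices of $X_0$ and sends the other vertices to zero. It has norm at most one and equals $f$ on $X_0$.

**Approximate retractions.** Let $Z\subset\mathbb R^{n_Z}$ be a complex realized in this way, and let $0<r\le1/(4n_Z)$. On $\{z:\mathrm{dist}(z,Z)\le r\}$ define

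$$R_Z(z)=\frac{(z-r\mathbf 1)^+}{|(z-r\mathbf 1)^+|}.$$

Suppose $x\in Z$ and $|z-x|\le r$. Then $(z-r\mathbf 1)^+$ is supported in the support of $x$ and lies within $2n_Zr\le1/2$ of $x$. Hence $R_Z$ is continuous, and

$$R_Z(z)\text{ lies in the smallest simplex containing }x,\qquad|R_Z(z)-z|\le5n_Zr. \tag{15}$$

We use radius $s=1/(4n_1)$ for $Y$ and radius $r=s/(10n_X)$ for $X$. By (15),

$$\mathrm{dist}(z,X_0)\le r\ \Longrightarrow\ R_X(z)\in X_0\ \text{ and }\ |f(R_X(z))-\tilde fz|\le s/2. \tag{16}$$

**Definition of $g$.** Place the vertices of $X$ at distinct rational points of the moment curve in $U_2$. Since $n_2=2\dim X+1$, this gives an embedding $\iota:X\to U_2$ that is affine on simplices.

Extend $\iota^{-1}$ piecewise linearly over a rational triangulation of $U_2$ that contains a subdivision of $\iota(X)$. Composing with the projection onto $U_2$ gives a Lipschitz piecewise linear map $\lambda:\mathbb R^{n_2}\to\mathbb R^{n_X}$ with $\lambda\circ\iota=\mathrm{id}$.

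With $z=\lambda(q)$, let $g(p,q)$ be the truncation to $[0,1]$ of

$$\max\Big\{\min\Big(1-\frac{\mathrm{dist}(z,X)}r,\ \frac{\mathrm{dist}(p,Y)}s\Big),\ \min\Big(1-\frac{\mathrm{dist}(z,X_0)}r,\ \frac{2|p-\tilde fz|}s-1\Big)\Big\}.$$

This function is Lipschitz and piecewise linear with rational data. Both $g$ and a constant $\Lambda$ are computable, since every step is an operation on rational polyhedra.

**Every $q$ has an answer of zero cost.** If $\mathrm{dist}(z,X_0)\le r$, take $p=f(R_X(z))$ and use (16). Otherwise take any $p\in Y$.

**An extension gives condition (a).** Let $\bar f:X\to Y$ extend $f$. The map $\bar f\circ R_X\circ\lambda$ is continuous on the closed set $\{q:\mathrm{dist}(\lambda(q),X)\le r\}$ and takes values in $Y$. By Tietze's theorem, it extends to a continuous $\varphi:\mathbb R^{n_2}\to U_1$.

On that closed set, $g(\varphi(q),q)=0$ because $\varphi(q)\in Y$ and (16) holds. Outside it, $g(\cdot,q)$ vanishes identically.

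**Failure of condition (b) gives an extension.** Suppose a continuous $\varphi$ satisfies $g(\varphi(q),q)<1$ on $U_2$, and put $H=\varphi\circ\iota$. Then $\mathrm{dist}(H(x),Y)<s$ for $x\in X$, and $|H(x)-f(x)|<s$ for $x\in X_0$. Thus $R_Y\circ H:X\to Y$ is continuous.

For $x\in X_0$, (15) places $R_Y(H(x))$ in the smallest simplex containing $f(x)$. The straight-line homotopy from $R_Y\circ H|_{X_0}$ to $f$ therefore stays in $Y$. By the homotopy extension property of the simplicial pair $(X,X_0)$, the map $f$ extends to $X$. $\square$
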